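\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{d}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Near-Optimal Dynamic Regret for Convex Cost Functions without Any Lipschitz or Smoothness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regret bounds in online convex optimization usually restrict the derivatives of the cost functions, through Lipschitz continuity, smoothness, or their relative versions. We show that no such restriction is needed. For arbitrary convex costs with values in $[0,B]$, online mirror descent with an explicit regularization function has dynamic regret $O(B\sqrt{\nu T(1+C_T\log T)})$ over $T$ rounds. Here $C_T$ is the normalized path length and $\nu$ is the barrier parameter of the feasible set, which is at most the dimension and equals one for a Euclidean ball. We then let the costs diverge at the boundary at any prescribed rate. For every rate, we determine the minimax dynamic regret within a factor $O(\log T)$ and attain it without knowing $C_T$. The dependence on the dimension is also sharp for the ball, the cube, and the simplex. In contrast, the fast rates for strongly convex costs do need Lipschitz continuity: without it, the minimax regret on the ball is $T^{1/3}+\sqrt{TC_T}$ up to logarithmic factors. Finally, we give nearly matching upper and lower bounds for online D-optimal design and Poisson inverse problems.
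\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} convex optimization is a repeated game of $T$ rounds. In round $t$, a decision maker commits to a point $x_t$ of a convex set $\X\subset\mathbb{R}^d$ and pays $f_t(x_t)$, where the convex function $f_t$ is not known in advance. The \textit{static regret} compares the total payment with that of one fixed point. When the environment changes, a more informative measure is the \textit{dynamic regret} against comparators $u_1,\dots,u_T\in\X$ \cite{zinkevich}:
\begin{align}
\Reg=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
\end{align}
It is bounded in terms of the path length in a given norm,
\begin{align}
C_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|,
\end{align}
and the case $C_T=0$ is the static regret. For Lipschitz costs, gradient descent and mirror descent have such bounds \cite{zinkevich,hall}, and the optimal order is $\sqrt{T(1+C_T)}$ \cite{ader}.

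Many costs of interest are not Lipschitz. In experimental design, Poisson imaging, portfolio selection, and queueing, the gradients diverge at the boundary of $\X$. Static regret bounds are known when the gradients are bounded relative to a regularization function or a Riemannian metric \cite{zhou,antonakopoulos}, and when the costs are self-concordant and relatively smooth \cite{tsai}. For bounded convex costs, continuous exponential weights has static regret $O(\sqrt{dT\log T})$ \cite{bubeck}.

Less is known about the dynamic regret. Eshraghi and Liang \cite{eshraghi} asked whether it can be controlled without Lipschitz continuity or uniform smoothness. Under relative smoothness \cite{bauschke,lu}, they proved the bound $O(1+C_T+V_T)$, where $V_T=\sum_t\sup_x|f_{t+1}(x)-f_t(x)|$. This bound is linear in $T$ when each round brings fresh data. It also needs a bounded and Lipschitz Bregman divergence, which excludes the Burg function used in their experiments. Recently, Zhang, Wang, Zhao, and Jamieson \cite{udp} obtained the rate $d+\sqrt{dTC_T}$, up to logarithmic factors, for the portfolio cost. Their analysis uses the exp-concavity of that cost. For general bounded convex costs, one can shrink the feasible set \cite{flaxman} and regularize with a self-concordant barrier \cite{abernethy}, but the standard analysis then gives a term of order $T^{2/3}C_T^{1/3}$.

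We show that convexity and a bound on the \emph{values} of the costs suffice. First, for bounded convex costs, we recover the rate $\sqrt{T(1+C_T)}$ up to a factor $\sqrt{\log T}$, on every compact convex set. To our knowledge, this was not known. On a Euclidean ball the bound does not depend on the dimension, and for the static regret it has no logarithmic factor. Second, we let the costs diverge at the boundary at an arbitrary rate, and we give one formula for the minimax dynamic regret that is accurate within a factor $O(\log T)$. Third, we show that bounded strongly convex costs have minimax static regret of order $T^{1/3}$, up to a logarithmic factor, so Lipschitz continuity is essential for logarithmic regret. Finally, we determine the dynamic regret of the two applications in \cite{eshraghi} up to the square root of a logarithm.

\section{Dynamic Regret of Online Mirror Descent}
\label{sec_main}

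Let $\X$ be compact and convex. We work in its affine hull, so that it has nonempty interior. For a differentiable convex function $r$, the Bregman divergence is
\begin{align*}
D_r(x,y)=r(x)-r(y)-\ip{\nabla r(y)}{x-y}.
\end{align*}
Let $\phi$ be a self-concordant barrier for $\X$ with parameter $\nu\ge1$. One with $\nu\le d$ always exists \cite{leeyue}, and Lemma~\ref{lem_barrier} lists the properties that we use. We place the origin at the minimizer of $\phi$, normalize $\phi(0)=0$, and write
\begin{align*}
\X_s=(1-s)\X,\qquad s_j=2^{-j},\qquad L=\log_2(2T).
\end{align*}

\textit{Assumption 1.} The constant $\gamma$ satisfies $\|\nabla\phi(x)\|_*\le\gamma/s$ for all $s\in(0,1]$ and $x\in\X_s$, where $\|\cdot\|_*$ is the dual norm.

This assumption only fixes the scale of the norm. By Lemma~\ref{lem_barrier}, it holds with $\gamma=\nu/\rho_0$ whenever $\X$ contains the ball of radius $\rho_0$ around the origin. We call the following three sets \emph{standard}:
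\begin{itemize}
\item the Euclidean unit ball with the $\ell_2$-norm, where $\phi(x)=-\ln(1-\|x\|_2^2)$ and $\nu=\gamma=1$;
\item the cube $[-1,1]^d$ with the $\ell_\infty$-norm, where $\phi(x)=-\sum_i\ln(1-x_i^2)$ and $\nu=\gamma=d$;
\item the probability simplex with $d\ge2$ and the $\ell_1$-norm, where $\phi(x)=-\sum_i\ln(dx_i)$ and $\nu=\gamma=d$. Here the uniform vector serves as the origin, so $\X_s=\{x\in\X:\min_i x_i\ge s/d\}$.
\end{itemize}

\subsection{General Convex Cost Functions}

\textit{Definition 1:} A \emph{profile} is a nonincreasing function $B:(0,1/2]\to(0,\infty)$. A function $f:\X\to\mathbb{R}\cup\{+\infty\}$ has profile $B(\cdot)$ if its infimum is finite and
\begin{align*}
f(x)-\inf_{\X}f\le B(s),\quad\forall s\in(0,1/2],~\forall x\in\X_s.
\end{align*}

\textit{Assumption 2.} The costs $f_t$ are convex and have a known profile $B(\cdot)$. We write $B_j=B(s_j)$.

Bounded costs have a constant profile. The portfolio cost $-\ln\ip{a}{x}$ on the simplex has profile $\ln(d/s)$ for every nonzero $a\ge0$. The A-optimal design cost $\mathrm{tr}\big((H\,\mathrm{diag}(x)H^\top)^{-1}\big)$ has profile $B/s$, where $B$ bounds its value at the uniform design.

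Fix an integer $J\ge2$. Our regularization function adds up barriers of $J$ \emph{enlarged} copies of the feasible set:
\begin{align}\label{eq_reg}
r(x)=\sum_{j=1}^J s_jB_j\,\phi\big((1-s_j)x\big).
\end{align}
Set $\delta=2s_J$ and $\eta=\delta/200$. Starting from $x_1=0$, we observe one subgradient $g_t\in\partial f_t(x_t)$ per round and update
\begin{align}\label{eq_omd}
x_{t+1}=\argmin_{x\in\X_\delta}\Big\{\ip{g_t}{x}+\frac1\eta D_r(x,x_t)\Big\}.
\end{align}

\begin{theorem}\label{thm_omd}
Under Assumptions 1 and 2, the iterates \eqref{eq_omd} satisfy $\Reg\le U_J(C_T)$ for all $u_1,\dots,u_T\in\X$, where
\begin{align*}
U_J(C)=8s_JB_1T+\frac{200}{s_J}\sum_{j=1}^JB_j\big(\nu js_j+\gamma C\big).
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm_omd} in App.~\ref{app_omd}. Staying at the origin has regret at most $U_1(C):=B_1T$, and we regard this as the case $J=1$.

\textit{Remark 1.} A convex function with moderate values can have a large subgradient only near the boundary, and that subgradient must point outward. Each term of \eqref{eq_reg} stabilizes the subgradients of one size. We show that the error of one step is at most $\delta(2B_1+\ip{g_t}{x_t})$. The inner product may be very large, but it cancels exactly when the comparator is scaled by $1-\delta$. For the portfolio cost, a related use of the regret to pay for large gradients appears in Soft-Bayes \cite{orseau}.

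The best $J$ depends on $C_T$. Following the approach of \cite{ader}, we remove this dependence by combining several instances of \eqref{eq_omd}.

\begin{theorem}\label{thm_adapt}
Under Assumptions 1 and 2, there is an algorithm that does not know $C_T$ and satisfies
\begin{align*}
\Reg\le40\min_{J\ge1}U_J(C_T)
\end{align*}
for all comparator sequences simultaneously. It runs $O(L)$ instances of \eqref{eq_omd}, each with $J\le L$, and observes only $g_t$, $f_t(x_t)$, and $f_t(0)$. For a constant profile, $g_t$ alone suffices.
\end{theorem}

\begin{corollary}\label{cor_bounded}
If the costs are convex with values in $[0,B]$, this algorithm satisfies
\begin{align*}
\Reg=O\Big(B\sqrt{T(\nu+\gamma C_TL)}\Big),
\end{align*}
with an absolute constant. In particular, static regret $O(B\sqrt{dT})$ is attainable on every compact convex set, and $O(B\sqrt T)$ on a Euclidean ball of any dimension.
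\end{corollary}

Both statements are proved in App.~\ref{app_adapt}. The next theorem shows that little can be improved, for any profile. Define
\begin{align*}
\Gamma(T,C)=\sup_{0<s\le1/2}\min\Big\{sB_1T,\sqrt{\nu B_1B(s)T(s+C)}\Big\}.
\end{align*}

\begin{theorem}\label{thm_lower}
Let $\X$ be a standard set, $B(\cdot)$ any profile, and $C\ge0$. For every algorithm there are costs satisfying Assumption~2 and comparators with $C_T\le C$ such that
\begin{align*}
\mathbb{E}[\Reg]\ge c\,\Gamma(T,C),
\end{align*}
where $c>0$ is an absolute constant. The algorithm may be randomized and may observe all of $f_t$ after round $t$. Conversely,
\begin{align*}
\min_{J\ge1}U_J(C)\le132\,L\,\Gamma(T,C).
\end{align*}
On any other feasible set, the lower bound holds with $\nu$ replaced by $1$ and $C$ replaced by $C/\mathrm{diam}(\X)$ in $\Gamma$.
\end{theorem}

We prove Theorem~\ref{thm_lower} in App.~\ref{app_lower}. Thus $\Gamma$ is the minimax dynamic regret within a factor $O(\log T)$. The constants are absolute on the standard sets, and otherwise depend only on the set, its barrier, and the norm.

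\textit{Remark 2.} For $B(s)=s^{-\theta}$ with a fixed $\theta\ge0$, maximizing over $s$ shows that $\Gamma(T,C)$ has the order of
\begin{align*}
T\min\bigg\{1,\ \Big(\frac\nu T\Big)^{\frac1{\max\{2,1+\theta\}}}+\Big(\frac{\nu C}T\Big)^{\frac1{2+\theta}}\bigg\}.
\end{align*}
Up to logarithmic factors, the static rate $\sqrt T$ survives exactly when $\theta\le1$, which includes A-optimal design. The dynamic rate $\sqrt{TC_T}$ survives logarithmic divergence and is lost for every $\theta>0$.

\textit{Remark 3.} Relative smoothness is one way to obtain a profile. Suppose that $f_t$ is convex and $\beta$-smooth relative to a convex function $\psi$, meaning $D_{f_t}\le\beta D_\psi$. If $|\ip{\nabla f_t(0)}{x}|\le G$ on $\X$, then
\begin{align*}
B(s)=2G+\beta\sup_{x\in\X_s}D_\psi(x,0)
\end{align*}
is a profile. When $D_\psi$ is bounded, as in \cite{eshraghi}, Corollary~\ref{cor_bounded} applies however large $V_T$ is. The bound of \cite{eshraghi} can still be smaller when $V_T$ is small. Without a restriction on $V_T$, relative smoothness need not help: for a constant profile $B$, the costs in our lower bound are $2B$-smooth relative to $\phi$.

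\subsection{Strongly Convex Cost Functions}

Lipschitz and strongly convex costs admit static regret $O(\log T)$ \cite{hazan}. In fixed dimension they admit dynamic regret of order $1+T^{1/3}C_T^{2/3}$, up to logarithmic factors \cite{baby}. Both rates fail when a bound on the values replaces the bound on the gradients.

\textit{Assumption 3.} The set $\X$ is the Euclidean unit ball. The costs take values in $[0,B]$, and $f_t-\frac\lambda2\|\cdot\|_2^2$ is convex, where $0<\lambda\le B/4$.

\begin{theorem}\label{thm_strong}
Let $C\in[0,T]$ be given. Under Assumption 3, there is an algorithm using one subgradient per round such that, whenever $C_T\le C$,
\begin{align*}
\Reg=O\Big(B\min\big\{\sqrt T,(BTL/\lambda)^{1/3}\big\}+B\sqrt{TCL}\Big).
\end{align*}
Every algorithm has worst-case expected regret at least a constant times the same expression with $L$ replaced by $1$. All constants are absolute.
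\end{theorem}

We prove Theorem~\ref{thm_strong} in App.~\ref{app_strong}.

\section{Application Examples}
\label{sec_examples}

We now consider the two problems that were studied numerically in \cite{eshraghi}, both on the simplex and with arbitrary time-varying data. In D-optimal design,
\begin{align*}
f_t(x)=-\ln\det\big(H_t\,\mathrm{diag}(x)H_t^\top\big),
\end{align*}
where $H_t\in\mathbb{R}^{m\times d}$ has rank $m\le d/2$. For this problem we set $(\beta,M)=(1,m)$. In the Poisson inverse problem, up to an additive constant,
\begin{align*}
f_t(x)=\sum_i\big((A_tx)_i-b_{t,i}\ln(A_tx)_i\big).
\end{align*}
Here $A_t$ and $b_t$ are nonnegative, and row $i$ of $A_t$ is nonzero if $b_{t,i}>0$. We let $M$ bound $\|b_t\|_1$ and the column sums of $A_t$, and we set $\beta=M$.

Both costs have profile $O(M\ln(d/s))$, so Theorem~\ref{thm_adapt} applies with no lower bound on the data. They also satisfy a coordinatewise gradient inequality. With it, the cancellation of Remark~1 gives a sharper bound for the entropy regularization function. The resulting method is the exponentiated gradient update \cite{helmbold} followed by a projection \cite{herbster}.

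\begin{theorem}\label{thm_examples}
For either problem, let $1\le C\le MT/(8\beta d\ln(dT))$. Run \eqref{eq_omd} from the uniform vector with $r(x)=\sum_ix_i\ln x_i$ and
\begin{align*}
\delta=\sqrt{\frac{2\beta dC\ln(dT)}{MT}},\qquad\eta=\frac{\delta}{\beta d}.
\end{align*}
Then, for all comparators with $\ell_1$ path length at most $C$,
\begin{align*}
\Reg\le12\sqrt{\beta MdTC\ln(dT)}.
\end{align*}
Every algorithm has worst-case regret $\Omega(\sqrt{\beta MdTC})$.
\end{theorem}

We prove Theorem~\ref{thm_examples} in App.~\ref{app_examples}, where the lower bound is reduced to that of \cite{udp}. In this range of $C$, the minimax rate is therefore $\sqrt{mdTC}$ for D-optimal design and $M\sqrt{dTC}$ for the Poisson problem, within a factor $O(\sqrt{\ln(dT)})$.

\section{Conclusion}

Near-optimal dynamic regret for convex costs requires no assumption on their derivatives. The growth of their values near the boundary determines the minimax rate, and online mirror descent with the regularization function \eqref{eq_reg} attains it within a logarithmic factor. For bounded costs this is the rate of the Lipschitz case, whereas for strongly convex costs it is polynomially larger. We have not closed the logarithmic gaps. Our strongly convex result covers only the ball, and Theorems~\ref{thm_strong} and~\ref{thm_examples} use a known bound on the path length.

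\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Helper Lemmas}

\begin{lemma}\label{lem_barrier}
For $z$ in the interior of $\X$, let $\|v\|_z^2=v^\top\nabla^2\phi(z)v$. Let $\omega(\tau)=\tau-\ln(1+\tau)$. Then:
\begin{enumerate}
\item[(a)] $z+v\in\X$ whenever $\|v\|_z\le1$.
\item[(b)] $D_\phi(y,z)\ge\omega(\|y-z\|_z)$ for all interior points $y$.
\item[(c)] $\ip{\nabla\phi(z)}{y-z}\le\nu$ for all $y\in\X$.
\item[(d)] If $z\in\X_s$, then $0\le\phi(z)\le\nu\ln(1/s)$, and $\ip{\nabla\phi(z)}{y}\le\nu/s$ for all $y\in\X$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Parts (a)--(c) are standard \cite[Ch.~5]{nesterov}. For $x\in\X$, part (c) gives $\frac{d}{d\theta}\phi(\theta x)\le\nu/(1-\theta)$. Integrating over $[0,1-s]$ proves the first claim of (d). The second is (c) applied to the point $z+sy\in\X$. \hfill$\square$

The next lemma is the usual tracking inequality for mirror descent \cite{herbster,hall}, with the step size absorbed into $R$.

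\begin{lemma}\label{lem_md}
Let $\mathcal Z$ be compact and convex, and let $R$ be convex and differentiable near $\mathcal Z$. Let $z_1$ minimize $R$ over $\mathcal Z$, and let $z_{t+1}$ minimize $\ip{g_t}{z}+D_R(z,z_t)$ over $\mathcal Z$. Put
\begin{align*}
S_t=\ip{g_t}{z_t-z_{t+1}}-D_R(z_{t+1},z_t).
\end{align*}
Then, for all $v_1,\dots,v_T\in\mathcal Z$,
\begin{align*}
\sum_{t=1}^T\big(\ip{g_t}{z_t-v_t}-S_t\big)&\le R(v_T)-R(z_1)\\
&\quad+\sum_{t=1}^{T-1}\ip{\nabla R(z_{t+1})}{v_t-v_{t+1}}.
\end{align*}
\end{lemma}

\textit{Proof.} The optimality condition for $z_{t+1}$ and the three-point identity give
\begin{align*}
\ip{g_t}{z_t-v_t}-S_t\le D_R(v_t,z_t)-D_R(v_t,z_{t+1}).
\end{align*}
Sum over $t$ and drop $-D_R(v_T,z_{T+1})$. Then use $D_R(v_1,z_1)\le R(v_1)-R(z_1)$ and
\begin{align*}
&D_R(v_{t+1},z_{t+1})-D_R(v_t,z_{t+1})\\
&\quad=R(v_{t+1})-R(v_t)+\ip{\nabla R(z_{t+1})}{v_t-v_{t+1}}.
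\end{align*}
The values of $R$ telescope. \hfill$\square$

The following lemma takes the place of a Lipschitz condition.

\begin{lemma}\label{lem_scale}
Let $J\ge2$ and $\delta=2s_J$. Let $f\ge0$ be convex on $\X$, with $f\le B(s)$ on $\X_s$ for all $s\in(0,1/2]$. Take $x\in\X_\delta$ and $g\in\partial f(x)$, and put $a=\ip gx$ and $h=\max_{y\in\X}\ip gy$. There are $j\in\{1,\dots,J\}$ and $q\ge0$ such that
\begin{gather}
s_jh\le q\le B_j,\qquad f(x)\le4q,\label{eq_q1}\\
q^2\le2s_jB_j(2B_1+a),\label{eq_q2}
\end{gather}
and such that, for all $x'\in\X$,
\begin{align}
\ip g{x-x'}&-\frac{200s_jB_j}{\delta}D_\phi\big((1-s_j)x',(1-s_j)x\big)\nonumber\\
&\le\delta(2B_1+a).\label{eq_stab}
\end{align}
\end{lemma}

\textit{Proof.} For $y\in\X_s$ we have $\ip g{y-x}\le f(y)-f(x)\le B(s)$. Maximizing over $y$ gives
\begin{align}\label{eq_slack}
h-a\le B(s)+sh,\quad\forall s\in(0,1/2].
\end{align}
Taking $s=1/2$ gives $0\le h\le2(B_1+a)$, so $a\ge-B_1$. Since $x\in\X_\delta$, we have $a\le(1-2s_J)h$. Taking $s=s_J$ in \eqref{eq_slack} then gives $s_Jh\le B_J$.

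Let $j$ be the smallest positive index with $s_jh\le B_j$. If $j=1$, put $q=B_1$ and $s=s_1$. If $j\ge2$, put $q=s_jh$ and $s=s_{j-1}$, and note that $B(s)<sh=2q$. In both cases $s_jh\le q\le B_j$ and
\begin{align}\label{eq_fourq}
B(s)+sh\le4q.
\end{align}
The subgradient inequality gives
\begin{align*}
f(x)\le f((1-s)x)+sa\le B(s)+sh,
\end{align*}
which completes \eqref{eq_q1}. For $j=1$, inequality \eqref{eq_q2} follows from $a\ge-B_1$. For $j\ge2$, it follows from $q^2\le s_jB_jh$ and $h\le2(B_1+a)$.

Now let $z=(1-s_j)x$ and $z'=(1-s_j)x'$. By \eqref{eq_slack} and \eqref{eq_fourq},
\begin{align*}
\max_{y\in\X}\ip g{y-z}=h-a+s_ja\le4q+s_jh\le5q.
\end{align*}
Lemma~\ref{lem_barrier}(a) therefore gives $|\ip gv|\le5q\|v\|_z$ for all $v$. With $\tau=\|z'-z\|_z$, and since $1-s_j\ge1/2$, we get $\ip g{x-x'}\le10q\tau$.

Put $\kappa=200s_jB_j/\delta$ and $b=10q/\kappa$. Since $\kappa\ge100B_j$, we have $b\le1/10$. By Lemma~\ref{lem_barrier}(b), the left side of \eqref{eq_stab} is at most
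\begin{align*}
\kappa\sup_{\tau\ge0}\big(b\tau-\omega(\tau)\big)&=\kappa\big(-b-\ln(1-b)\big)\\
&\le\kappa b^2=\frac{\delta q^2}{2s_jB_j}.
\end{align*}
Applying \eqref{eq_q2} proves \eqref{eq_stab}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_omd}}\label{app_omd}

Apply Lemma~\ref{lem_md} with $\mathcal Z=\X_\delta$, $R=r/\eta$, and $v_t=(1-\delta)u_t$. The divergence $D_R$ is a sum of $J$ nonnegative terms, and the $j$th is the one subtracted in \eqref{eq_stab}. Lemma~\ref{lem_scale}, applied to $f_t-\inf f_t$, thus gives $S_t\le\delta(2B_1+\ip{g_t}{x_t})$. Hence
\begin{align}\label{eq_cancel}
\ip{g_t}{x_t-v_t}-S_t\ge(1-\delta)\ip{g_t}{x_t-u_t}-2\delta B_1.
\end{align}
By Lemma~\ref{lem_barrier}(d) and Assumption 1, every $x\in\X$ satisfies
\begin{align}\label{eq_rbounds}
0\le r(x)\le\nu\sum_{j=1}^Jjs_jB_j,\quad\|\nabla r(x)\|_*\le\gamma\sum_{j=1}^JB_j.
\end{align}
Since $1-\delta\ge1/2$ and $1/\eta=100/s_J$, we obtain
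\begin{align}
\sum_{t=1}^T\ip{g_t}{x_t-u_t}&\le8s_JB_1T\nonumber\\
&\quad+\frac{200}{s_J}\Big(r(v_T)+\gamma C_T\sum_{j=1}^JB_j\Big).\label{eq_linear}
\end{align}
The left side is at least $\Reg$ by convexity, and the right side is at most $U_J(C_T)$ by \eqref{eq_rbounds}. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm_adapt} and Corollary~\ref{cor_bounded}}\label{app_adapt}

\textit{Surrogate costs.} After round $t$, form the convex function
\begin{align*}
\ell_t(y)=\max\big\{0,\,f_t(x_t)+\ip{g_t}{y-x_t}-f_t(0)+B_1\big\}.
\end{align*}
The function $f_t-f_t(0)+B_1$ is nonnegative, so it dominates $\ell_t$ and agrees with it at $x_t$. Therefore $0\le\ell_t\le2B(s)$ on $\X_s$, and
\begin{align*}
f_t(x_t)-f_t(u)\le\ell_t(x_t)-\ell_t(u),\quad\forall u\in\X.
\end{align*}
For a constant profile $B$, the function $\ell_t(y)=\max\{0,B+\ip{g_t}{y-x_t}\}$ has the same two properties. We now replace $B(\cdot)$ by $2B(\cdot)$, which doubles every $U_J$. It remains to bound the regret on the $\ell_t$ by $20\min_JU_J(C_T)$.

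\textit{The instances.} Write $U_J(C)=A_J+E_JC$. The slopes $E_J$ are nondecreasing in $J$. Also $A_1=B_1T$, and $A_J\ge2^JB_1$ for $J\ge2$. Let $A=\min_JA_J\ge B_1$. For $k=0,\dots,K=\lceil\log_2T\rceil$, let $J_k$ be the smallest $J$ with $A_J\le2^kA$. Then $J_k\le J_0\le L$. If $J_0=1$, staying at the origin proves the claim, so assume $J_0\ge2$.

Instance $k$ runs \eqref{eq_omd} with $J=J_k$ on the costs $\ell_t$. Denote its iterates by $x_{t,k}$ and its subgradients by $g_{t,k}$. Put $\ell_{t,k}=\ell_t(x_{t,k})$ and $W=\max_{j\le J_0}s_jB_j$. If $J_k\ge2$, then \eqref{eq_linear} with $u_t=0$ gives $\sum_t\ip{g_{t,k}}{x_{t,k}}\le2B_1T$. By \eqref{eq_q1} and \eqref{eq_q2},
\begin{align}
\sum_t\ell_{t,k}^2&\le32W\sum_t\big(2B_1+\ip{g_{t,k}}{x_{t,k}}\big)\nonumber\\
&\le128WB_1T.\label{eq_second}
\end{align}
If $J_k=1$, the final bound also holds, because $\ell_{t,k}\le B_1\le2W$.

\textit{Aggregation.} We use the Prod update \cite{prod}. Set $\alpha=s_{J_0}/(2W)$, $w_{1,k}=2^{-k-1}$, and $w_{t+1,k}=w_{t,k}(1-\alpha\ell_{t,k})$. Play the weighted average
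\begin{align*}
x_t=\sum_kw_{t,k}x_{t,k}\Big/\sum_kw_{t,k}.
\end{align*}
Since $\ell_{t,k}\le B_{J_0}$, we have $\alpha\ell_{t,k}\le1/2$. By convexity of $\ell_t$, the logarithm of the final total weight is at most $-\alpha\sum_t\ell_t(x_t)$. It is at least $\ln w_{T+1,k}$. Using $\ln(1-y)\ge-y-y^2$ on $[0,1/2]$, we get
\begin{align*}
\sum_t\big(\ell_t(x_t)-\ell_{t,k}\big)\le\frac{k+1}\alpha+\alpha\sum_t\ell_{t,k}^2\le(k+9)A.
\end{align*}
The last step uses \eqref{eq_second}, $1/\alpha\le A$, and $64s_{J_0}B_1T\le8A$.

Let $J$ minimize $U_J(C_T)$, and let $k\ge0$ be the smallest integer with $A_J\le2^kA$. Since $A_J\le B_1T$, we have $k\le K$. Moreover $J_k\le J$ and $A_{J_k}\le2^kA\le2A_J$. By Theorem~\ref{thm_omd}, the regret on the $\ell_t$ is at most
\begin{align*}
U_{J_k}(C_T)+(k+9)A\le2U_J(C_T)+18A_J\le20U_J(C_T).
\end{align*}
This proves Theorem~\ref{thm_adapt}.

For the corollary, let $\zeta=\sqrt{(\nu+\gamma C_TL)/T}$. If $\zeta>1/4$, then $U_1=BT\le4B\zeta T$. Otherwise choose $J\ge2$ with $s_J\in[\zeta,2\zeta)$. Then $J\le L$, and $\sum_jjs_j\le2$ gives $U_J(C_T)\le416B\zeta T$. \hfill$\square$

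\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

\textit{Geometry.} Fix $s\in(0,1/2]$. We use $k$ affine functions $z_1,\dots,z_k$ that are nonnegative on $\X$, equal $1$ at the origin, and have average at most $2$ on $\X$. It follows that $z_i\ge s$ on $\X_s$. We also use points $u^\sigma\in\X$, indexed by $\sigma\in\{0,1\}^k$, such that
\begin{align*}
z_i(u^\sigma)=\sigma_is/2,\qquad\|u^\sigma-u^{\sigma'}\|\le s.
\end{align*}
For the ball, take $k=1$, $z_1=1-x_1$, and $u^\sigma=(1-\sigma s/2)e_1$. For the cube, take $k=d$ and $z_i=1-x_i$. For the simplex, take $k=\lceil d/2\rceil$ and $z_i=dx_i$, and put the remaining mass of $u^\sigma$ on the last coordinate. In each case $k\ge\nu/2$.

For a general set, choose a linear function $l$ with $\max_\X l=\max_\X|l|=1$, and a point $x^*\in\X$ with $l(x^*)=1$. Take $k=1$, $z_1=1-l$, and $u^\sigma=(1-\sigma s/2)x^*$. The requirements hold after the norm is divided by $\mathrm{diam}(\X)$.

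\textit{Costs.} Define the continuously differentiable convex function
\begin{align*}
\chi(z)=\begin{cases}3/4-z/s,&0\le z\le s/2,\\(1-z/s)^2,&s/2\le z\le s,\\0,&z\ge s.\end{cases}
\end{align*}
Let $p=sB_1/(8kB(s))$, so that $kp\le1/16$. Independently in each round, let $\xi_t\in\mathbb{R}^k$ equal each unit vector with probability $p$, and zero otherwise. Set
\begin{align*}
f_t(x)=B(s)\sum_{i=1}^k\Big(\frac psz_i(x)+\xi_{t,i}\,\chi(z_i(x))\Big).
\end{align*}
The affine part lies in $[0,B_1/4]$. The other part lies in $[0,3B(s)/4]$ and vanishes on $\X_s$. Hence $f_t$ has profile $B(\cdot)$.

We also have $\chi''(z)\le2/z^2$ wherever $\chi''$ exists, and Lemma~\ref{lem_barrier}(a) gives $|\ip{\nabla z_i}{v}|\le z_i(x)\|v\|_x$. So $f_t$ is $2B(s)$-smooth relative to $\phi$, as claimed in Remark~3.

\textit{Regret.} Use $n=\min\{T,1+\lfloor C/s\rfloor\}$ blocks of $N=\lfloor T/n\rfloor$ rounds, with zero cost in any remaining rounds. Comparators that equal some $u^\sigma$ on each block, and stay fixed afterwards, have path length at most $(n-1)s\le C$.

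The decision $x_t$ is independent of $\xi_t$, and $z/s+\chi(z)\ge3/4$ for all $z\ge0$. So the expected cost of the algorithm in a block is at least $\frac34kNpB(s)$. Let $Y_i$ be the sum of $\xi_{t,i}$ over the block. The point $u^\sigma$ pays
\begin{align*}
B(s)\sum_{i=1}^k\Big(\frac34Y_i-\frac{\sigma_i}2(Y_i-Np)\Big).
\end{align*}
Choose $\sigma_i=1$ exactly when $Y_i>Np$. The expected regret of the block is then at least $\frac14kB(s)\,\mathbb{E}|Y_1-Np|$.

The binomial variable $Y_1$ has variance $v\ge Np/2$ and fourth central moment at most $v+3v^2$. By H\"older's inequality,
\begin{align*}
\mathbb{E}|Y_1-Np|\ge\frac{v}{\sqrt{1+3v}}\ge\frac14\min\big\{Np,\sqrt{Np}\big\}.
\end{align*}
Since $nN\ge T/2$, the total expected regret is at least
\begin{align*}
&\frac{kB(s)}{32}\min\big\{Tp,\sqrt{nTp}\big\}\\
&\quad=\frac1{32}\min\bigg\{\frac{sB_1T}8,\sqrt{\frac{kB_1B(s)T\,ns}8}\bigg\}.
\end{align*}
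If $n=T$, the first term is the minimum. Otherwise $ns\ge(s+C)/2$. Some realization of the costs attains at least the expectation. Choosing $s$ to nearly attain the supremum in $\Gamma$ proves the lower bound.

\textit{The converse.} Write $\Gamma=\Gamma(T,C)$ and $\zeta=2L\Gamma/(B_1T)$. The choice $s=1/2$ shows that $\Gamma\ge B_1\sqrt T/2$, so $\zeta\ge1/\sqrt T$. If $\zeta>1/4$, then $U_1\le8L\Gamma$. Otherwise choose $J\ge2$ with $s_J\in[\zeta,2\zeta)$, so that $J\le L$. For $j\le J$ we have $s_jB_1T>\Gamma$, and the definition of $\Gamma$ forces
\begin{align*}
\nu B_j(s_j+C)\le\frac{\Gamma^2}{B_1T}.
\end{align*}
Since $\gamma=\nu$ and $\sum_{j\le J}j\le L^2$, we get $U_J(C)\le32L\Gamma+100L\Gamma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_strong}}\label{app_strong}

Rescale so that $B=1$.

\textit{Upper bound.} Corollary~\ref{cor_bounded} gives $O(\sqrt T+\sqrt{TCL})$. It therefore suffices to give a second algorithm with regret $O((TL/\lambda)^{1/3}+\sqrt{TCL})$. Split time into epochs of lengths $N=1,2,4,\dots$, where the last may be cut short. For the epoch of length $N$, set
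\begin{align*}
\rho=\max\big\{C,\,7(\lambda^2NL)^{-1/3}\big\},\qquad\zeta=\sqrt{\rho L/N}.
\end{align*}
Then $\zeta\ge1/N$ and $\rho\zeta\ge16/(\lambda N)$. We will ensure that
\begin{align}\label{eq_epoch}
\sum_{t\in I}\ip{g_t}{x_t-u_t}\le O(\zeta N)+\frac\lambda2\sum_{t\in I'}\|x_t-u_t\|^2,
\end{align}
where $I$ is the epoch and $I'$ is the preceding one.

If $\zeta>1/2$, which includes the first epoch, play the origin. Subgradients there have norm at most $1$, so \eqref{eq_epoch} holds.

Otherwise choose $J\ge2$ with $\delta=2s_J\in[\zeta,2\zeta)$, so that $J\le L$. Let $\bar x$ be the average decision over $I'$, and put $\Lambda=2/(\rho\delta)\le\lambda N/8$. We run the iteration of Lemma~\ref{lem_md} on pairs, with gradient $(g_t,g_t)$ and
\begin{align*}
\mathcal Z&=\{(y,w):y+w\in\X_\delta,\ \|w\|\le\rho\},\\
R(y,w)&=\frac{200}\delta\sum_{j\le J:\,s_j\le\rho}s_j\,\phi\big((1-s_j)(y+w)\big)\\
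&\quad+\frac\Lambda2\big(\|y-(1-\delta)\bar x\|^2+\|w\|^2\big).
\end{align*}
The decision is $x_t=y_t+w_t$.

We claim that $S_t\le\delta(2+\ip{g_t}{x_t})$. Take $j$ and $q$ from Lemma~\ref{lem_scale}. If $s_j\le\rho$, the claim follows from \eqref{eq_stab}. If $s_j>\rho$, we use the quadratic part of $R$, the equality $h=\|g_t\|$, and \eqref{eq_q1}--\eqref{eq_q2}:
\begin{align*}
S_t\le\frac{\|g_t\|^2}\Lambda\le\frac{q^2}{s_j^2\Lambda}\le\frac{2(2+\ip{g_t}{x_t})}{\rho\Lambda}.
\end{align*}
This is the claim, since $\rho\Lambda=2/\delta$.

Use the comparators $v_t=(1-\delta)(u_1,u_t-u_1)$. They lie in $\mathcal Z$ because $\|u_t-u_1\|\le C\le\rho$. By Lemma~\ref{lem_barrier}(d), $R\ge0$ and
\begin{align*}
R(v_t)\le\frac{400\rho L}\delta+\frac\Lambda2\big(\|u_1-\bar x\|^2+\rho^2\big).
\end{align*}
Only the second component of $v_t$ moves, by at most $\rho$ in total, and $\|\nabla_wR\|\le200L/\delta+\Lambda\rho$ on $\mathcal Z$. Note that $\Lambda\rho^2=2\rho/\delta$ and $\rho L/\delta\le\zeta N$. Lemma~\ref{lem_md} and the cancellation \eqref{eq_cancel} now give
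\begin{align*}
\sum_{t\in I}\ip{g_t}{x_t-u_t}\le O(\zeta N)+\Lambda\|u_1-\bar x\|^2.
\end{align*}
Since $|I'|=N/2$, Jensen's inequality gives
\begin{align*}
\|u_1-\bar x\|^2\le2\rho^2+\frac4N\sum_{t\in I'}\|x_t-u_t\|^2.
\end{align*}
Together with $\Lambda\le\lambda N/8$, this proves \eqref{eq_epoch}.

By strong convexity,
\begin{align*}
f_t(x_t)-f_t(u_t)\le\ip{g_t}{x_t-u_t}-\frac\lambda2\|x_t-u_t\|^2.
\end{align*}
When \eqref{eq_epoch} is summed over the epochs, these negative terms absorb the squared distances. The regret is thus at most a constant times
\begin{align*}
\sum_N\zeta N=\sum_N\sqrt{\rho LN}=O\big(\sqrt{TCL}+(TL/\lambda)^{1/3}\big).
\end{align*}

\textit{Lower bound.} Take the costs of App.~\ref{app_lower} on the ball, for the constant profile $1/2$, and add $\frac\lambda2\|x-e_1\|^2\in[0,1/2]$. They then satisfy Assumption~3. The comparators stay within $s/2$ of $e_1$. So, for an absolute constant $c_0\in(0,1/2]$ and every $s\in(0,1/2]$, we obtain expected regret at least
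\begin{align*}
c_0\min\big\{sT,\sqrt{T(s+C)}\big\}-\lambda s^2T/8.
\end{align*}
First take $s=c_0\bar s$ with $\bar s=\min\{1,(\lambda^2T)^{-1/3}\}$. Since $\bar sT\ge1$ and $\lambda\bar s^2T\le\sqrt{\bar sT}$, the regret is at least
\begin{align*}
\frac78c_0^2\sqrt{\bar sT}=\frac78c_0^2\min\big\{\sqrt T,(T/\lambda)^{1/3}\big\}.
\end{align*}
Next, if $C>0$, take $s=c_0\sqrt{C/T}$. Since $\lambda C\le\sqrt{TC}$, the regret is at least $\frac78c_0^2\sqrt{TC}$. The larger of the two bounds is at least half their sum. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_examples}}\label{app_examples}

\textit{Upper bound.} In both problems $M\le\beta d$. At every positive $x\in\X$, the gradient has the form $g=l-p$ with
\begin{align}\label{eq_coord}
0\le l_i\le M,\quad0\le x_ip_i\le\beta,\quad\ip px\le M.
\end{align}
For D-optimal design, $l=0$, and the numbers $x_ip_i$ are the diagonal entries of the orthogonal projection onto the row space of $H_t\,\mathrm{diag}(x)^{1/2}$. For the Poisson problem, $l$ is the vector of column sums of $A_t$, and $\ip px=\|b_t\|_1$.

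Let $o$ be the uniform vector. The range of $C$ ensures that $1/T\le\delta\le1/2$. On $\X_\delta$, we have $-\eta g_i\le\eta\beta d/\delta=1$. Apply Lemma~\ref{lem_md} with $R=r/\eta$, and write $x=x_t$ and $g=g_t$. Maximizing $S_t$ over all nonnegative vectors in place of $x_{t+1}$ gives
\begin{align*}
S_t&\le\frac1\eta\sum_ix_i\big(e^{-\eta g_i}-1+\eta g_i\big)\le\eta\sum_ix_ig_i^2\\
&\le\eta M^2+\eta\beta\sum_ip_i\le\delta\big(M+\ip po\big).
\end{align*}
Here we used $e^y\le1+y+y^2$ for $y\le1$. By \eqref{eq_coord},
\begin{align*}
\ip po&=\ip px+\ip g{x-o}-\ip l{x-o}\\
&\le2M+\ip g{x-o}.
\end{align*}
With $v_t=(1-\delta)u_t+\delta o$, it follows that
\begin{align*}
\ip{g_t}{x_t-v_t}-S_t\ge(1-\delta)\ip{g_t}{x_t-u_t}-3\delta M.
\end{align*}
The range of $r$ on the simplex is $\ln d$. The coordinates of $v_t-v_{t+1}$ sum to zero, and $|\ln x_i|\le\ln(dT)$ on $\X_\delta$. Lemma~\ref{lem_md} therefore yields
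\begin{align*}
\Reg\le6\delta MT+\frac{2\beta d}\delta(1+C)\ln(dT)\le8\delta MT,
\end{align*}
which implies the stated bound.

\textit{Lower bound.} We use the following result \cite[Thm.~1]{udp}. For $n\ge2$, $T>2n$, and $C\in[0,T]$, every algorithm on the simplex in $\mathbb{R}^n$ has dynamic regret $\Omega(\min\{T,\sqrt{nTC}\})$ for some costs $-\ln\ip{a_t}{w}$, with nonzero $a_t\ge0$, and some comparators of $\ell_1$ path length at most $C$.

For D-optimal design, let $n=\lfloor d/m\rfloor$, and split $mn$ of the coordinates into groups $x^{(1)},\dots,x^{(m)}$ of size $n$. Let row $i$ of $H_t$ equal $\sqrt{a_t}$, entrywise, on group $i$ and zero elsewhere. Let $w$ be $\sum_ix^{(i)}$, with any unused mass added to its first coordinate. By Jensen's inequality,
\begin{align*}
f_t(x)=-\sum_{i=1}^m\ln\ip{a_t}{x^{(i)}}\ge m\ln m-m\ln\ip{a_t}{w}.
\end{align*}
Equality holds when every group equals $w/m$, and this lifting preserves $\ell_1$ distances. So the regret is at least $m$ times the portfolio regret of the induced decisions $w_t$.

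For the Poisson problem, let $n=d$ and scale $a_t$ into $[0,1]^d$. Let $A_t$ have the two rows $Ma_t$ and $M(\mathbf1-a_t)$, and let $b_t=(M,0)$. Up to a constant, the cost on the simplex is $-M\ln\ip{a_t}{x}$.

In both cases $\beta d/(2M)\le n\le\beta d/M$. The range of $C$ gives $T>2n$ and $nC\le T$. The regret is therefore $\Omega(M\sqrt{nTC})=\Omega(\sqrt{\beta MdTC})$. \hfill$\square$

\end{document}
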